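# How much convexity does a θ-relaxation of monotone complementarity constraints destroy?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monotone linear complementarity system has a convex solution set, but its relaxation $\theta(t,u_i)+\theta(t,v_i)\le 1$ need not be convex. We show that the worst-case loss of convexity is governed by one number $\Omega$, which is finite exactly when $\partial_x\theta(t,\sqrt t)$ stays between two positive constants as $t\searrow0$. Suppose that there are $m$ pairs and that $t$ may be multiplied by $\lambda$, and put $\kappa=m\Omega/\lambda^2$. For square, strictly feasible systems and $\lambda\ge2$, every relaxed point is joined to an exact solution by at most $\lceil2\sqrt\kappa\rceil$ segments. This order is optimal when $\kappa\le 2^{m/2}$. For $\lambda^2\ge2\Omega$, the relaxed set is covered by $2^{O(\kappa\log^2m)}$ convex pieces, and $2^{\lfloor\kappa/5\rfloor}$ can be necessary. For the rational function $\theta^1$, one convex program solves the relaxed problem up to the factor $\lambda=\sqrt m$ in $t$. For the exponential function $\theta^2$, this task is NP-hard even with $\lambda=2^m$.**

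***Index Terms*—Complementarity constraints, Regularization techniques, Link distance, Convex covers, Computational complexity.**

## I. INTRODUCTION

This paper concerns the problem

$$\begin{array}{ll}\min\limits_{x} & f(x)\\ \text{s.t.} & h(x)=0,\ g(x)\le0,\\ & 0\le G(x)\perp H(x)\ge0,\end{array}\qquad\text{(MPCC)}$$

where $f,g$ are convex, $h,G,H$ are affine, and $G,H$ take values in $\mathbb R^m$. We assume that the pair $(u,v)=(H(x),G(x))$ is monotone on $\{h=0\}$. The optimality conditions of a linear or convex quadratic program are examples. The feasible set is then convex, so any nonconvexity in a relaxation is caused by the relaxation itself.

Scholtes [15] replaces complementarity by $u_iv_i\le t^2$. Haddou [6] introduced the larger family

$$u_i\ge0,\quad v_i\ge0,\quad \theta(t,u_i)+\theta(t,v_i)\le1,\tag{I.1}$$

whose standard members are $\theta^1(t,x)=x/(x+t)$ and $\theta^2(t,x)=1-e^{-x/t}$. Other relaxations appear in [12], [16]. These schemes have mostly been compared through their stationary points as $t\searrow0$ [8], [13] and through experiments [7], [8].

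Abdallah and Haddou [1] make $t$ an optimization variable, so that a solver travels inside the relaxed sets down to $t=0$. Their assumption (A) requires $\lim_{t\searrow0}\partial_x\theta(t,\sqrt t)>0$. This suggests a question about the sets themselves. *How far from convex can they be, and how does this depend on $\theta$?*

We show that the quantity in (A) decides the answer. Let $\Omega$ be the ratio of the supremum to the infimum of $uv$ on the curve $\theta(1,u)+\theta(1,v)=1$. It equals $1$ for $\theta^1$ and $\infty$ for $\theta^2$. Write $\mathcal Z_t$ for the relaxed set and $\kappa=m\Omega/\lambda^2$. We prove the following worst-case bounds.

| Quantity | $\Omega<\infty$ | $\Omega=\infty$, any $\lambda$ |
|---|---|---|
| Least $\lambda$ with $\operatorname{conv}\mathcal Z_t\subset\mathcal Z_{\lambda t}$ | between $\frac12\sqrt{(m-1)\Omega}$ and $\frac12\sqrt{(m+3)\Omega}$ | $\infty$ |
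| Segments needed to go from $\mathcal Z_t$ to $\mathcal Z_0$ inside $\mathcal Z_{\lambda t}$ (square, strictly feasible systems) | between $\min\{2^{m/4-1},\sqrt\kappa/25\}$ and $\lceil2\sqrt\kappa\rceil$, if $\lambda\ge2$ | $\ge2^{\lfloor(m-1)/2\rfloor}$ |
| Convex subsets of $\mathcal Z_{\lambda t}$ needed to cover $\mathcal Z_t$ | between $2^{\lfloor\kappa/5\rfloor}$ and $2^{16\kappa\log_2^2m}$, if $\lambda^2\ge2\Omega$ | $\ge2^{\lfloor m/2\rfloor}$ |

The cover gives a global method for the relaxed problem. For $\lambda=m^\delta$ with rational $0<\delta<1/2$, we prove a lower bound with the same exponent, up to logarithms, under the exponential time hypothesis (ETH) [9].

We know of no earlier bounds on these three quantities. The closest work counts segments in neighbourhoods of the central path [2], [3], [5], whereas our paths may use the whole relaxed set. Several tools are borrowed:

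- Repeating a constraint to increase its weight comes from [5].
- The folding construction is of the Klee–Minty kind used by Murty [14]. Jarre [11] counts descent segments through similar oscillations.
- The upper bound on segments follows moving targets, as in [10].
- The cover adapts the argument of Alon, Hanneke, Holzman and Moran [4] that halves the number of shattered sets.

Section II gives the definitions and Section III studies $\Omega$. Section IV builds the examples, and Section V proves the main theorems. Section VI treats particular schemes, including the penalty problem of [1].

We assume $m\ge2$ and $\lambda\ge1$ throughout. Vector inequalities are componentwise, and $(u_i,v_i)$ is the $i$-th *pair* of $z=(u,v)$.

## II. DEFINITIONS AND PRELIMINARIES

*Definition 2.1:* A *monotone system* is an affine subspace $\mathcal A\subset\mathbb R^m\times\mathbb R^m$ such that

$$(u-u')^T(v-v')\ge0\quad\text{for all }(u,v),(u',v')\in\mathcal A.\tag{II.1}$$

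It is *regular* if it has dimension $m$ and contains a strictly positive point. It is *of LP type* if it is regular and $\mathcal A=\mathcal U\times\mathcal V$, where the affine spaces $\mathcal U,\mathcal V$ have orthogonal directions.

For (MPCC) we take $\mathcal A=\{(H(x),G(x)):h(x)=0\}$. Systems of LP type are the primal-dual systems of strictly feasible linear programs. Appending a pair with $u$ free and $v=1$ preserves this type. We use this to pad examples to exactly $m$ pairs.

For $t>0$, let $\mathcal Z_t$ be the set of points of $\mathcal A$ satisfying (I.1) for all $i$. Let $\mathcal Z_0=\{z\in\mathcal A:z\ge0,\ u^Tv\le0\}$. By (II.1), $u^Tv$ is convex on $\mathcal A$, so $\mathcal Z_0$ is convex. For LP type, $u^Tv$ is affine on $\mathcal A$.

Replacing $\mathcal A$ by $\mathcal A/t$ reduces our questions to $t=1$.

*Definition 2.2:*

- $\Lambda(m)$ is the infimum of the $\lambda$ such that $\operatorname{conv}\mathcal Z_1\subset\mathcal Z_\lambda$ for every monotone system with $m$ pairs.
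- $L(m,\lambda)$ is the supremum, over regular systems and $z\in\mathcal Z_1$, of the least number of segments in a polygonal path from $z$ to $\mathcal Z_0$ inside $\mathcal Z_\lambda$.
- $N(m,\lambda)$ is the supremum, over monotone systems, of the least number of convex subsets of $\mathcal Z_\lambda$ that cover $\mathcal Z_1$.

When $t$ is a variable, a feasible polygonal path in $(z,t)$ with $t\le\lambda$ projects into $\mathcal Z_\lambda$. Lower bounds on $L$ therefore apply to such paths too.

## III. THE SPREAD OF A SMOOTHING FUNCTION

As in [1], we take $\theta(t,x)=\gamma(x/t)$, where $\gamma:[0,\infty)\to[0,1)$ is $C^1$, concave and nondecreasing, with $\gamma(0)=0$ and $\gamma(\infty)=1$. Such a function is strictly increasing. Put $\psi=1-\gamma$ and $a_0=\gamma^{-1}(1/2)$.

The curve $\Gamma=\{(u,v):\gamma(u)+\gamma(v)=1\}$ is symmetric. It is the graph of the decreasing homeomorphism $\iota=\gamma^{-1}\circ\psi$ of $(0,\infty)$. Define

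$$W_+=\sup_\Gamma uv,\qquad W_-=\inf_\Gamma uv,\qquad\Omega=W_+/W_-\in[1,\infty].$$

We call $\Omega$ the *spread* of $\gamma$.

For $u,v>0$, let $\tau(u,v)$ be the unique $t$ with $(u/t,v/t)\in\Gamma$. Put $\tau=0$ on the two half-axes. For nonnegative pairs, (I.1) then reads $\tau(u_i,v_i)\le t$.

*Lemma 3.1:* On $\mathbb R^2_+$, the function $\tau$ is positively homogeneous, nondecreasing and superadditive. If $\Omega<\infty$, then

$$W_-\,\tau(u,v)^2\le uv\le W_+\,\tau(u,v)^2.\tag{III.1}$$

*Proof.* Only superadditivity is not immediate. Let $t=\tau(u,v)$ and $t'=\tau(u',v')$. If $tt'=0$, use monotonicity. Otherwise, concavity with weights $t/(t+t')$ and $t'/(t+t')$ gives

$$\gamma\Big(\frac{u+u'}{t+t'}\Big)+\gamma\Big(\frac{v+v'}{t+t'}\Big)\ge1.$$

Hence $\tau(u+u',v+v')\ge t+t'$. ∎

*Lemma 3.2:* The spread is finite if and only if

$$0<\liminf_{t\searrow0}\partial_x\theta(t,\sqrt t)\le\limsup_{t\searrow0}\partial_x\theta(t,\sqrt t)<\infty.$$

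*Proof.* With $s=t^{-1/2}$ we have $\partial_x\theta(t,\sqrt t)=s^2\gamma'(s)$. For $s\ge a_0$ we have $\iota(s)\le a_0$ and $\gamma(\iota(s))=\psi(s)$. Concavity therefore gives

$$\iota(s)/(2a_0)\le\psi(s)\le\gamma'(0)\,\iota(s).\tag{III.2}$$

By the symmetry of $\Gamma$, the spread is finite if and only if $c\le s\psi(s)\le C$ on $[a_0,\infty)$ for some positive constants $c,C$.

Two-sided bounds on $s^2\gamma'(s)$ for large $s$ give such constants by integration. Conversely, suppose that $c,C$ exist and put $K=2C/c$. For $s\ge2a_0$,

$$\tfrac s2\gamma'(s)\le\psi(s/2)\le\frac{2C}s,\qquad Ks\,\gamma'(s)\ge\psi(s)-\psi(Ks)\ge\frac c{2s}.\qquad∎$$

*Lemma 3.3:* Let $\mathcal A$ be regular and let $t_1,\dots,t_m\ge0$. Then some $z\in\mathcal A$ with $z\ge0$ satisfies $\tau(u_i,v_i)=t_i$ for all $i$.

*Proof.* Use Minty's coordinates $p=u-v$ and $r=u+v$. Each level set $\{\tau=t_i\}$ is the graph $r_i=R_i(p_i)$ of a continuous function on $\mathbb R$. Along it, $\min(u_i,v_i)\to0$ as $\max(u_i,v_i)\to\infty$. Hence $u^Tv=o(\|z\|)$ on the product of these level sets.

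Let $z^0\in\mathcal A$ be strictly positive. Condition (II.1) says that $\|p-p'\|\le\|r-r'\|$ on $\mathcal A$. Since $\dim\mathcal A=m$, it follows that

$$\mathcal A=\{p-p^0=Q(r-r^0)\}$$

for a matrix $Q$ with $\|Q\|\le1$. We need a fixed point of $F(d)=Q(R(p^0+d)-r^0)$. By Schaefer's theorem, one exists if the solutions of $d=\mu F(d)$, $\mu\in[0,1]$, form a bounded set.

For such a solution, the point $z$ with $p=p^0+d$ and $r=R(p)$ satisfies $\|p-p^0\|\le\|r-r^0\|$. Equivalently,

$$u^Tv^0+v^Tu^0\le u^Tv+(u^0)^Tv^0.$$

The left side is at least a positive multiple of $\|z\|$, and the right side is $o(\|z\|)$. So the solutions are bounded. ∎

## IV. TWO FAMILIES OF LINEAR PROGRAMS

### A. Switches

Let $k\ge1$ be an integer and let $A,B,a,b>0$ satisfy $ab=kAB$. A *switch* has free parameters $\xi,\eta_1,\dots,\eta_k$. With $\xi'=1-\frac1k\sum_l\eta_l$, its $k+1$ pairs are

$$(B\eta_l,\ A\xi)\quad(l=1,\dots,k),\qquad(b\xi',\ a\xi).\tag{IV.1}$$

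*Lemma 4.1:* A switch is of LP type. If $\tau(B,A)\le1$, its two *states* $\xi=\eta_l=0$ and $\xi=\eta_l=1$ lie in $\mathcal Z_1$. The last pair of their midpoint is $(b/2,a/2)$.

*Proof.* The $u$-part depends only on $\eta$ and has dimension $k$. The $v$-part depends only on $\xi$ and has dimension $1$. The scalar product of two directions is

$$(AB-ab/k)\,\Delta\xi\sum_l\Delta\eta_l=0.$$

The pairs of the two states are $(0,0)$, $(b,0)$, $(B,A)$ and $(0,a)$. Their midpoint is strictly positive and has the stated last pair. ∎

### B. Folds

For $a,b>0$, put

$$D(a,b)=\{(u,v):\ u\ge-b,\ v\ge-a,\ \text{and }(u\le b\text{ or }v\le a)\}.$$

Negative values are allowed for use in Section VI.

*Lemma 4.2:* Let $n,k\ge1$ be integers. Let $a,b,B>0$ and $A\ne0$ satisfy

$$k|A|B\ge75\cdot4^nab.\tag{IV.2}$$

There are a system $\mathcal A$ of LP type with $k+2n$ pairs and a point $z\in\mathcal A$ such that:

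(i) each pair of $z$ lies on a nonnegative half-axis or in $[0,B]\times\{A\}$;

(ii) every polygonal path in $\mathcal A$ from $z$ to $\mathcal Z_0$ whose pairs stay in $D(a,b)$ has at least $2^n$ segments.

*Proof.* Put $e_j=5\cdot2^{n-j}$. The pairs are $(u_l,v_l)$ for $1\le l\le k$ and $(u_j^\pm,v_j^\pm)$ for $1\le j\le n$.

The $v$-part has free parameters $\xi,y_1,\dots,y_n$. With $y_0=e_0\xi$, it is

$$v_l=A\xi,\qquad v_j^\pm=a\big(y_j\mp(y_{j-1}-e_j+1)\big).$$

With $d_j=u_j^+-u_j^-$ and $d_{n+1}=0$, the $u$-part is defined by

$$u_j^++u_j^-=b(e_j-2)+d_{j+1},\qquad\sum_lu_l=\frac{2kB}3+\frac{ae_0d_1}A.$$

*The system is of LP type.* The two parts have dimensions $n+1$ and $k+n-1$. In the scalar product of two directions, the signed pairs contribute

$$a\sum_j(\Delta d_{j+1}\Delta y_j-\Delta d_j\Delta y_{j-1})=-ae_0\,\Delta d_1\Delta\xi.$$

The other $k$ pairs contribute the opposite amount. For a positive point, take all $d_j=0$, all $u_l=2B/3$, $A\xi>0$, and $y_1,\dots,y_n$ successively large.

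*Bounds on $u$.* Suppose that all $u_j^\pm\ge-b$. The inequality $|d_{j+1}|\le b(e_j-5)$ holds for $j=n$. Whenever it holds, we get

$$3b\le u_j^++u_j^-\le b(2e_j-7),\qquad|d_j|\le u_j^++u_j^-+2b\le b(e_{j-1}-5).\tag{IV.3}$$

By downward induction, (IV.3) holds for every $j$. In particular $|d_1|<be_0$. Since $e_0^2=25\cdot4^n$, condition (IV.2) puts the mean of the $u_l$ in $(B/3,B)$.

*The starting point.* Take $\xi=1$ and $y_j=|y_{j-1}-e_j+1|$. Then one of $v_j^\pm$ is zero and the other is nonnegative. For $j=n,\dots,1$, give the whole sum $u_j^++u_j^-$ to a sign whose $v$ vanishes. This sum is positive by the induction above. Finally, take all $u_l$ equal. This proves (i).

*Oscillation.* Along a path as in (ii), one of $u_j^\pm$ exceeds $b$ by (IV.3). Thus $\min(v_j^+,v_j^-)\in[-a,a]$, that is,

$$\big|\,y_j-|y_{j-1}-e_j+1|\,\big|\le1.\tag{IV.4}$$

Call $y_j$ *low* if $y_j\le1$, and *high* if $y_j\ge e_j-3$. By (IV.4), $y_j$ is high whenever $y_{j-1}$ is low or high. Between a low and a high value, $y_{j-1}$ passes through $e_j-1$, where $y_j$ is low. So each passage of $y_{j-1}$ between low and high produces two passages of $y_j$.

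At the start, $y_0=e_0$ is high. At the end some $u_l$ is positive, so $\xi=0$ and $y_0$ is low. Hence $y_n$ makes $2^n$ successive passages in alternating directions. Since $y_n=(v_n^++v_n^-)/(2a)$ is monotone on each segment, there are at least $2^n$ segments. ∎

## V. ANALYSIS OF THE RELAXED SET

For the lower bounds we choose $(B,A)$ and $(b_1,a_1)$ on $\Gamma$, and write $\Omega'=AB/(a_1b_1)$. This ratio can be taken arbitrarily close to $\Omega$, or arbitrarily large if $\Omega=\infty$. Recall that $\kappa=m\Omega/\lambda^2$.

### A. The convex hull

*Theorem 5.1:* For every $\gamma$,

$$\tfrac12\sqrt{(m-1)\Omega}\le\Lambda(m)\le\tfrac12\sqrt{(m+3)\Omega}.$$

*Proof.* For the upper bound, assume $\Omega<\infty$. A point $\bar z\in\operatorname{conv}\mathcal Z_1$ is the mean of a random point $z$ with finitely many values in $\mathcal Z_1$. By (II.1), $\sum_i\operatorname{Cov}(u_i,v_i)\ge0$.

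The Cauchy–Schwarz inequality gives $(\mathbb E\sqrt{u_iv_i})^2\le\bar u_i\bar v_i$. Since $\sqrt{u_iv_i}$ lies in $[0,\sqrt{W_+}]$,

$$\operatorname{Cov}(u_i,v_i)\le\operatorname{Var}\sqrt{u_iv_i}\le W_+/4.$$

Therefore, for each $j$,

$$\bar u_j\bar v_j=\mathbb E(u_jv_j)-\operatorname{Cov}(u_j,v_j)\le W_++(m-1)W_+/4.$$

The upper bound follows from (III.1).

For the lower bound, take a switch with $(b,a)=\sqrt{k\Omega'}\,(b_1,a_1)$. Then $ab=kAB$, and the last pair of the midpoint of the two states satisfies

$$\tau(b/2,a/2)=\tfrac12\sqrt{k\Omega'}.\tag{V.1}$$

Take $k=m-1$ and let $\Omega'\to\Omega$. ∎

### B. Polygonal paths to an exact solution

*Theorem 5.2:* If $\Omega<\infty$ and $\lambda>1$, then

$$\min\Big\{2^{m/4-1},\frac{\sqrt\kappa}{25}\Big\}\le L(m,\lambda)\le\Big\lceil\frac{\sqrt{m\Omega}}{\lambda-1}\Big\rceil.$$

For $\lambda\ge2$ the upper bound is at most $\lceil2\sqrt\kappa\rceil$. If $\Omega=\infty$, then $L(m,\lambda)\ge2^{\lfloor(m-1)/2\rfloor}$ for every $\lambda$.

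*Proof. Upper bound.* Let $J=\lceil\sqrt{m\Omega}/(\lambda-1)\rceil$ and $z^0\in\mathcal Z_1$. Lemma 3.3 gives nonnegative points $z^1,\dots,z^J\in\mathcal A$ with

$$\tau(u_i^j,v_i^j)=(1-j/J)\,\tau(u_i^0,v_i^0).$$

In particular $z^J\in\mathcal Z_0$. We show that the segment between two consecutive points lies in $\mathcal Z_\lambda$. Let $(\Delta u,\Delta v)$ be their difference.

If $\Delta u_i\Delta v_i>0$, superadditivity gives $\tau(|\Delta u_i|,|\Delta v_i|)\le1/J$. Hence $\Delta u_i\Delta v_i\le W_+/J^2$. The sum of all these products is nonnegative, so

$$-\Delta u_i\Delta v_i\le mW_+/J^2\quad\text{for every }i.\tag{V.2}$$

Suppose that the $i$-th pair $(\hat u,\hat v)$ of a point on the segment has $\tau(\hat u,\hat v)=s>1$. At one endpoint, the $i$-th pair $(u',v')$ has $v'\ge\hat v$. Since $\tau(u',v')\le1$, monotonicity and homogeneity force $u'\le\hat u/s$. In the same way, an endpoint pair $(u'',v'')$ has $u''\ge\hat u$ and $v''\le\hat v/s$. These are different endpoints, so

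$$-\Delta u_i\Delta v_i=(u''-u')(v'-v'')\ge(1-1/s)^2\,\hat u\hat v\ge(s-1)^2W_-.$$

With (V.2), this gives $s\le1+\sqrt{m\Omega}/J\le\lambda$.

*Lower bound.* Put $(b,a)=\lambda(b_1,a_1)$. All pairs of points of $\mathcal Z_\lambda$ lie in $D(a,b)$, and the starting point of Lemma 4.2 lies in $\mathcal Z_1$. Condition (IV.2) becomes

$$k\Omega'\ge75\cdot4^n\lambda^2.\tag{V.3}$$

Take $k=m-2n$. If $\Omega=\infty$, then (V.3) can be met with $n=\lfloor(m-1)/2\rfloor$.

If $\Omega<\infty$, let $X=\min\{2^{m/4},\sqrt\kappa/12.5\}$ and $n=\lfloor\log_2X\rfloor$. For $n\ge1$ we have $k\ge m/2$, and (V.3) holds once $\Omega'\ge0.96\,\Omega$. Thus $L\ge2^n>X/2$.

In both cases, if $n\le0$ the claim follows from $L\ge1$, which the padding pairs alone already show. ∎

### C. Convex covers

*Theorem 5.3:* If $\Omega<\infty$ and $\lambda^2\ge2\Omega$, then

$$\lfloor\kappa/5\rfloor\le\log_2N(m,\lambda)\le16\,\kappa\log_2^2m.$$

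If $\Omega=\infty$, then $\log_2N(m,\lambda)\ge\lfloor m/2\rfloor$ for every $\lambda$.

*Proof. Lower bound.* Take $k=\lfloor4\lambda^2/\Omega\rfloor+1$, and choose $\Omega'$ with $k\Omega'>4\lambda^2$. Form the product of $q=\lfloor m/(k+1)\rfloor$ copies of the switch in (V.1).

Choosing a state in each copy gives $2^q$ points of $\mathcal Z_1$. The midpoint of any two of them lies outside $\mathcal Z_\lambda$, so $N\ge2^q$. If $\lambda^2\ge2\Omega$, then $k+1\le5\lambda^2/\Omega$. If $\Omega=\infty$, then $k=1$. Both lower bounds follow.

*Upper bound, step 1: a convex outer set.* Put $\rho=\lambda^2W_-$, so that $\rho\ge2W_+$. The set

$$K=\{z\in\mathcal A:\ z\ge0,\ u^Tv\le mW_+\}$$

is convex and contains $\mathcal Z_1$. We may assume that it is nonempty. By (II.1),

$$u^Tv'+v^Tu'\le2mW_+\quad\text{for all }z,z'\in K.\tag{V.4}$$

Let $U_i=\sup_Ku_i$ and $V_i=\sup_Kv_i$. If either is zero, then $u_iv_i=0$ on $K$ and we ignore the index $i$. Otherwise, (V.4) shows that both are finite and that $U_iV_i\le2mW_+$.

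*Step 2: finitely many disjunctions.* A *test* is a pair $(i,s)$ with $s=2^{-j}U_i$ and $1\le j\le\lceil\log_2m\rceil$. A point *passes* the test if

$$u_i\le s\quad\text{or}\quad v_i\le\tilde s:=\rho/(2s).$$

Every point of $\mathcal Z_1$ passes every test, because $s\tilde s\ge W_+$.

Conversely, suppose that $z\in K$ passes every test. If $s<u_i\le2s$ for some test $(i,s)$, then $u_iv_i\le\rho$. Otherwise $u_i\le U_i/m$, and $u_iv_i\le2W_+\le\rho$. By (III.1), $z\in\mathcal Z_\lambda$.

Number the tests $1,\dots,M$, and note that $M+1\le m^2$. For test number $r$, equal to $(i,s)$, define

$$C_r^+=\{u_i\ge s,\ v_i\le\tilde s\},\qquad C_r^-=\{u_i\le s,\ v_i\ge\tilde s\}.$$

*Step 3: shattered sets are small.* Say that $X\subset K$ *shatters* a set $I$ of tests if $X\cap\bigcap_{r\in I}C_r^{\epsilon_r}\ne\emptyset$ for every choice of signs $\epsilon_r$. The empty set is shattered exactly when $X\ne\emptyset$.

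A shattered set cannot contain both $(i,s)$ and $(i,s')$ with $s<s'$, since $u_i\le s$ and $u_i\ge s'$ are incompatible. Let $z$ realize the choice with all signs $+$, and let $z'$ realize the choice with all signs $-$. By (V.4),

$$|I|\,\rho/2\le u^Tv'\le2mW_+,\qquad\text{so}\qquad|I|\le4\kappa.$$

Let $S_r(X)$ be the number of subsets of $\{r,\dots,M\}$ shattered by $X$. We have just shown that

$$S_1(K)\le(M+1)^{4\kappa}\le m^{8\kappa}.$$

Moreover, as in [4],

$$S_r(X)\ge S_{r+1}(X\cap C_r^+)+S_{r+1}(X\cap C_r^-).\tag{V.5}$$

Indeed, a set $I$ shattered by either intersection is shattered by $X$. If both intersections shatter $I$, then $X$ also shatters $I\cup\{r\}$.

*Step 4: branching.* We build a tree of convex sets, with root $K$ at level $1$. At a node $X$ of level $r\le M$, choose a sign giving the smaller term on the right of (V.5).

- If the sign is $+$, the children are $X\cap C_r^+$ and $X\cap\{u_i\le s\}$.
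- If the sign is $-$, the children are $X\cap C_r^-$ and $X\cap\{v_i\le\tilde s\}$.

Call the first child *light*, and discard empty children. The union of the children is exactly the set of points of $X$ that pass test $r$. By step 2, the nodes of level $M+1$ cover $\mathcal Z_1$ and lie in $\mathcal Z_\lambda$.

Along a branch, $S_r(X)$ never increases, and it is at least $1$. By (V.5), each light step divides it by at least $2$. A branch therefore has at most $8\kappa\log_2m$ light steps. A node of a given level is determined by the positions of these steps. So each level has at most

$$(M+1)^{8\kappa\log_2m}\le2^{16\kappa\log_2^2m}$$

nodes. ∎

### D. The cost of solving the relaxed problem

Let $\operatorname{val}(t)$ be the optimal value of (MPCC) when complementarity is replaced by (I.1). To *solve the relaxed problem up to the factor $\lambda$* means to find a number in $[\operatorname{val}(\lambda),\operatorname{val}(1)]$.

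*Corollary 5.4:* Let $\Omega<\infty$. If $\lambda^2\ge m\Omega$, this task reduces to one convex program. If $\lambda^2\ge2\Omega$, it reduces to $2^{O(\kappa\log^2m+\log m)}$ convex programs, each solved exactly.

*Proof.* In the first case, (III.1) gives $\mathcal Z_1\subset K\subset\mathcal Z_\lambda$. It is enough to minimize $f$ subject to $h=0$, $g\le0$ and $(H,G)\in K$.

In the second case, compute the $2m$ numbers $U_i,V_i$ and build the tree above. Since shattered sets have at most $4\kappa$ elements, each value $S_r(X)$ requires at most $(2M+1)^{4\kappa}$ convex feasibility problems. Then minimize $f$ with $K$ replaced by each node of the last level, and take the least value. ∎

For the lower bounds, consider the following *gap problem*. The data of (MPCC) are rational and affine, and $\mathcal A$ is of LP type. One must distinguish $\operatorname{val}(1)=0$ from $\operatorname{val}(\lambda)\ge1/2$. On these instances the unrelaxed problem is a linear program.

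*Theorem 5.5:*

(i) For every $\gamma$ and every rational $\delta\in(0,1/2)$, the gap problem with $\lambda=m^\delta$ is NP-hard. Under ETH it cannot be solved in time $2^{o(m^{1-2\delta})}$ times a polynomial in the input size.

(ii) Suppose that, for some $\varepsilon>0$, either $s\psi(s)\le s^{-\varepsilon}$ for all large $s$, or $s\psi(s)\ge s^\varepsilon$ for all large $s$. Then the gap problem is NP-hard even with $\lambda=2^m$.

*Proof.* Take a 3-SAT formula with $q$ variables. Give each variable a switch satisfying

$$\tau(B,A)\le1,\qquad\tau(b,a)\ge6\lambda.\tag{V.6}$$

The positive literal has value $\xi$, and the negative literal has value $\xi'$. Minimize a new variable $\zeta\ge0$ subject to one linear constraint per clause: $\zeta$ plus the values of the three literals is at least $1$.

A satisfying assignment selects a state in each switch and gives $\operatorname{val}(1)=0$. Conversely, suppose that a point of $\mathcal Z_\lambda$ is feasible with $\zeta<1/2$. Each clause then has a literal of value greater than $1/6$. By (V.6), $\xi$ and $\xi'$ cannot both exceed $1/6$. These literals are therefore consistent, and the formula is satisfiable.

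It remains to choose the parameters.

(i) Fix a rational number $A=B\in(0,a_0]$. For an integer $r$, take $k=r^2$ and $a=b=rA$. Then $m\le2qr^2$ and $\tau(b,a)=rA/a_0$. Condition (V.6) holds once $r^{1-2\delta}\ge Cq^\delta$, for a constant $C$. We can thus arrange $m^{1-2\delta}=O(q)$. Both claims follow, since ETH excludes time $2^{o(q)}$ for 3-SAT.

(ii) Take $k=1$ and $m=2q$. In the first case, keep $A=B$ as above and put $a=6\lambda2^\ell$, $b=A^2/a$. Condition (V.6) becomes

$$2^\ell\iota(2^\ell)\le A^2/(36\lambda^2).$$

In the second case, put $a=b=6\lambda\lceil a_0\rceil$, $A=2^\ell$ and $B=ab/A$. Condition (V.6) becomes $2^\ell\iota(2^\ell)\ge ab$.

By (III.2), the required inequality holds when $\ell$ is a large enough constant multiple of $m$. All coefficients then have $O(m)$ bits. ∎

For $\Omega<\infty$ and $\lambda=m^\delta$, we have $\kappa=\Omega\,m^{1-2\delta}$. The exponents in Corollary 5.4 and Theorem 5.5(i) thus agree up to a factor $O(\log^2m)$.

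## VI. APPLICATION TO PARTICULAR SCHEMES

### A. The functions $\theta^1$ and $\theta^2$

For $\theta^1$, the curve $\Gamma$ is $uv=1$. This is the Scholtes relaxation, and $\Omega=1$ is the least possible spread.

For $\theta^2$, we have $\partial_x\theta^2(t,\sqrt t)=t^{-1}e^{-1/\sqrt t}\to0$. So $\theta^2$ does not satisfy (A), contrary to Remark 3.1 of [1]. Its spread is infinite, and Theorem 5.5(ii) applies.

The functions $\gamma_\alpha(s)=1-(1+s/\alpha)^{-\alpha}$, $\alpha>0$, give $\theta^1$ at $\alpha=1$ and tend to $\theta^2$ as $\alpha\to\infty$. Here $s\psi(s)$ has order $s^{1-\alpha}$. Every $\alpha\ne1$ therefore has infinite spread and falls under Theorem 5.5(ii).

### B. The penalized problem of Abdallah and Haddou

In [1], the function $\gamma$ is extended by negative values to negative arguments, and $v\ge0$ is weakened to $v\ge-t$. This has the same effect as an infinite spread, even for $\theta^1$.

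*Corollary 6.1:* Define $\mathcal Z_t$ with $v\ge-t$ in place of $v\ge0$. Then, for every $\gamma$ and $\lambda$,

$$\Lambda(m)=\infty,\qquad L(m,\lambda)\ge2^{\lfloor(m-1)/2\rfloor},\qquad N(m,\lambda)\ge2^{\lfloor m/2\rfloor}.$$

The gap problem with $\lambda=2^m$ is NP-hard.

*Proof.* Every pair in $[0,\infty)\times\{-1\}$ is now feasible at $t=1$. For $L$, apply Lemma 4.2 with $k\in\{1,2\}$, $A=-1$, $a=b=\lambda\lceil a_0\rceil$ and $B=75\cdot4^nab$.

For the other claims, replace the switch by the two pairs

$$(ab\,\eta,\ \xi-1),\qquad(b(1-\eta),\ a\xi),\qquad a=b=6\lambda\lceil a_0\rceil.$$

This system is of LP type, with a positive point at $\xi=2$, $\eta=1/2$. Its states $\xi=\eta\in\{0,1\}$ lie in $\mathcal Z_1$. Also $\tau(b,a)\ge6\lambda$, so their midpoint lies outside $\mathcal Z_\lambda$. The lower-bound arguments of Theorems 5.1, 5.3 and 5.5 use only these properties. ∎

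When $g$ and $h$ are absent, the problem $(P_\sigma)$ of [1] minimizes

$$f_\sigma=f(x)+\frac{\Delta}{2t}+\sigma\sqrt t,\qquad\Delta=\|H(x)-u-t\mathbf 1\|^2+\|G(x)-v-t\mathbf 1\|^2,$$

subject to $u\ge0$, $v\ge-t$ and $\theta(t,u_i)+\theta(t,v_i)\le1$. At $t=0$, a finite value requires $\Delta=0$, and we read the constraints as exact complementarity.

*Corollary 6.2:* Let $\gamma$, $\sigma>0$ and $n\ge1$ be arbitrary. There is an instance of LP type with $f=0$ and $m=2n+1$, and a feasible point of $(P_\sigma)$ with $t=1$, having the following property. Every feasible polygonal path from this point to $t=0$, along which $f_\sigma$ never exceeds its initial value, has at least $2^n$ segments.

*Proof.* Put $E=m+\sigma$ and $T=(E/\sigma)^2$. Apply Lemma 4.2 with $k=1$, $A=-1$ and

$$a=b=\big\lceil(2+a_0)T+\sqrt{2TE}\,\big\rceil,\qquad B=75\cdot4^nab.$$

Let $x\mapsto(H(x),G(x))$ parametrize $\mathcal A$. Start at $t=1$, with $(u,v)=(H(x),G(x))$ equal to the point of that lemma. This start is feasible, and $f_\sigma=E$ there.

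Along the path, $t\le T$ and $\Delta\le2TE$. Feasibility gives $u_i\ge0$, $v_i\ge-T$ and $\min(u_i,v_i)\le a_0T$. Each coordinate of $(H(x),G(x))$ differs from the corresponding coordinate of $(u,v)$ by at most $T+\sqrt{2TE}$.

Hence $(H(x),G(x))$ follows a polygonal path in $\mathcal A$ whose pairs stay in $D(a,b)$. This path ends in $\mathcal Z_0$, so Lemma 4.2(ii) applies. ∎

## VII. CONCLUSION

For monotone linear systems, the worst-case nonconvexity of the relaxation (I.1) is governed by $\kappa=m\Omega/\lambda^2$. Assumption (A) of [1] supplies the lower half of the two-sided condition that makes $\Omega$ finite. The function $\theta^1$ has the least possible spread. Choosing $\theta^2$, or allowing $v\ge-t$, can force exponentially many segments and convex pieces for any fixed $\lambda$.

These are worst-case statements. The examples use repeated constraints or coefficients of very different sizes, so they do not contradict good performance on standard test problems. The upper bound on segments is geometric and does not count Newton steps, and Corollary 5.4 counts convex programs rather than bit operations. We leave open the factor $\log^2m$ between the two bounds of Theorem 5.3.

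## REFERENCES

[1] L. Abdallah, M. Haddou, A penalty approach to solve MPCC problems, International Journal on Optimization and Applications, vol. 5(3), 2025.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry, vol. 2, 2018.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[4] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, in: FOCS 2021.

[5] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Mathematical Programming, vol. 113, 1–14, 2008.

[6] M. Haddou, A new class of smoothing methods for mathematical programs with equilibrium constraints, Pacific Journal of Optimization, vol. 5, 87–95, 2009.

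[7] M. Haddou, P. Maheux, Smoothing methods for nonlinear complementarity problems, arXiv:1006.2030.

[8] T. Hoheisel, C. Kanzow, A. Schwartz, Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints, Mathematical Programming, vol. 137, 257–288, 2013.

[9] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, Journal of Computer and System Sciences, vol. 62, 2001.

[10] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Annals of Operations Research, vol. 62, 1996.

[11] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, Optimization Methods and Software, vol. 28, 2013.

[12] C. Kanzow, A. Schwartz, A new regularization method for mathematical programs with complementarity constraints with strong convergence properties, SIAM Journal on Optimization, vol. 23, 2013.

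[13] S. Lämmel, V. Shikhman, On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383.

[14] K. G. Murty, Computational complexity of parametric linear programming, Mathematical Programming, vol. 19, 1980.

[15] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM Journal on Optimization, vol. 11, 918–936, 2001.

[16] S. Steffensen, M. Ulbrich, A new relaxation scheme for mathematical programs with equilibrium constraints, SIAM Journal on Optimization, vol. 20, 2010.
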